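# Pivoting in an Outcome Polyhedron of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson and Sun showed that the edges of an outcome polyhedron $Y=D[Z]$ at an extreme point $y$ can be recovered from the edges of $Z$ at any one extreme point mapped to $y$. Their procedure lists all of the latter edges, which may be exponentially more numerous than the $\Delta$ neighbors of $y$. This article gives two procedures whose cost is polynomial in $\Delta$ and the input size, with exponents that do not depend on the dimension of $Y$. The first rests on an extension of their theorem to faces of every dimension. It lists all neighbors of $y$ provided that, for some fixed $k$, the $k$-dimensional faces through $y$ have bounded degeneracy in $Z$ or in $Y$. The second is randomized and allows arbitrary degeneracy. With high probability, it finds all edges at $y$ that are best for a given strictly concave quadratic or positive multiplicative criterion. Its expected number of linear programs and real operations is *linear* in $\Delta$, up to a polynomial in the input size. Applied to $Y$ itself, it minimizes such criteria globally at a cost linear, in the same sense, in the number of extreme points of $Y$.

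**Key words:** Outcome polyhedron; Pivoting; Neighborhood problem; Degeneracy; Concave minimization; Multiplicative programming

## 1. Introduction

Consider the problem

$$\min \bar g(y),\quad \text{s.t. } y\in Y=D[Z],$$

where $Z\subseteq\mathbb R^n$ is a nonempty compact polyhedron, $D$ is a $p\times n$ matrix, and $\bar g$ is quasiconcave. The minimum is attained at an extreme point of $Y$. When $Y$ has few extreme points, one would like to solve the problem at a cost governed by their number.

To this end, Benson and Sun [2], building on Dauer and Liu [8], solved the *neighborhood problem* of finding all edges of $Y$ at an extreme point $y$. Their Theorem 4.2 states that, for any extreme point $z$ of $Z$ with $Dz=y$, each such edge contains the nontrivial image of an edge of $Z$ at $z$. Their procedure lists the edges at $z$ and discards the redundant images. When $z$ is degenerate, its cost need not be polynomial in the number $\Delta$ of neighbors of $y$.

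Later methods avoid the edges of $Z$ but depend heavily on $p$. Inner approximation finds the $N$ extreme points of a projected polytope with about one optimization per extreme point and per facet [7, 11]. For fixed $p$, Bökler and Mutzel [5] (see also [4]) find the nondominated extreme points with $O(N^{\lfloor p/2\rfloor})$ linear programs. The method of Emiris, Fisikopoulos and Gärtner [10] is polynomial in every dimension, but it requires a list of candidate edge directions. Tiwary [20] proved that, in general, the extreme points of a projection cannot be listed in output-polynomial time unless P = NP.

This article has two purposes. First, it extends the Benson–Sun theorem to arbitrary faces and derives a procedure for the complete neighborhood problem (Theorems 4.1 and 4.2). If the $k$-dimensional faces of $Y$ through $y$ have bounded degeneracy, the procedure takes $\Delta^k$ times polynomial time. The degeneracy at $z$ itself may be arbitrary when $k\ge1$. In particular, the neighbors can be listed with polynomial delay whenever the constraint matrix of $Z$ is in general position.

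Second, the article shows that a pivot can be selected without listing the neighbors, whatever the degeneracy. For strictly concave quadratic and positive multiplicative criteria, a randomized procedure finds all best edges with an expected number of linear programs and real operations that is linear in $\Delta$ (Theorem 4.3). The same procedure finds the global minimizers over $Y$ at a cost linear in $N$ (Corollary 3.1). In both bounds, the remaining factor is polynomial in the input size, including $p$.

These two global problems are NP-hard [14, 16]. For fixed $p$, there are approximation schemes [15] and smoothed bounds based on enumerating extreme points [12]. We know of no earlier exact method whose cost is polynomial in $N$ when $p$ is part of the input.

Section 2 fixes notation and shows why some restrictions are needed. Section 3 develops the randomized procedure. Section 4 treats pivoting, and Section 5 gives an example.

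## 2. Motivation

Throughout, $Z=\{z\in\mathbb R^n\mid Az=b,\ z\ge0\}$ is nonempty and compact, $A$ is an $m\times n$ matrix of rank $m$, and $d=\dim Y$. All data are rational, and $L$ is their total encoding length. Unless stated otherwise, $\operatorname{poly}(L)$ denotes a polynomial that is independent of $p$.

Call a polyhedron *described* if it is given as an affine image of an explicit rational polyhedron. Linear programming yields, in polynomial time, the affine hull and a relative interior point of a described polyhedron [18]. For a described polytope, it also yields an extreme point minimizing a given linear function: one breaks ties lexicographically, as in [2, Section 3].

For $z\in Z$, let

$$T(z)=\{r\mid Ar=0,\ r_j\ge0\text{ whenever }z_j=0\}.$$

This is the cone generated by $Z-z$. Hence, if $y=Dz$, then $D[T(z)]$ is the cone generated by $Y-y$.

Suppose that $y$ is an extreme point of $Y$, and let $\ell$ satisfy $\langle\ell,y'-y\rangle>0$ for all $y'\in Y\setminus\{y\}$. Any interior point of the dual cone of $D[T(z)]$ will do, and that cone is described, by duality. The *figure* of $y$ is the described polytope

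$$P(y)=y+\{Dr\mid r\in T(z),\ \langle\ell,Dr\rangle=1\}.$$

It has one extreme point $x(E)$ on the ray of each edge $E$ at $y$, and no others. Given $x(E)$, the neighbor of $y$ on $E$ is found by one linear program [2, 8].

Given $\ell$ and $\bar g$, the *edge selection problem* asks for an edge $E$ that minimizes $\bar g(x(E))$. For linear $\bar g$, this is the rule that selects the best normalized reduced cost.

The following result, a variant of [20, Theorem 2], marks the limits of what can be expected. It refers to the usual bit model of computation.

**THEOREM 2.1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no deterministic or randomized algorithm solves the neighborhood problem for all outcome polyhedra in time polynomial in $\Delta$ and $L$. The same holds for edge selection with $\bar g(y)=-\|y\|_1$.*

*Proof.* Take a formula in $\nu$ variables with three distinct variables in each clause. Let $X$ consist of those $x\in[-1,1]^\nu$ for which the three literals $\pm x_i$ of each clause sum to at least $-1$. Put

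$$P=\operatorname{conv}\big(X\cup\{x\mid\|x\|_1\le\nu-1\}\big),\qquad Y=\operatorname{conv}\big(\{0\}\cup(P\times\{1\})\big).$$

Homogenizing the two systems describes $Y$ as the image of a compact polyhedron of polynomial size. For $\ell=(0,\dots,0,1)$, the figure of $y=0$ is $P\times\{1\}$.

If the formula is satisfiable, $X$ contains a point with $\|x\|_1=\nu$. If it is not, the signs of any $x\in X$ falsify some clause. The three numbers $|x_i|$ of that clause then sum to at most one, so $\|x\|_1\le\nu-2$. In this case $P$ is a cross-polytope and $\Delta=2\nu$.

Run the supposed algorithm for the time allowed when $\Delta=2\nu$. The formula is satisfiable exactly when the algorithm fails to stop or returns an edge whose point in $P$ has $\|x\|_1>\nu-1$. □

Thus a polynomial bound requires a hypothesis either on the polyhedra or on the criterion. We consider the criterion first.

## 3. Finding the best extreme points

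Let $P\subseteq\mathbb R^p$ be a described polytope with extreme point set $V$, and let $N=|V|$. Let $g$ be of one of the following types:

- **(Q)** $g(y)=\langle c,y\rangle-\frac12y^TQy$, where $Q$ is positive definite;
- **(M)** $g(y)=\sum_{i=1}^p\ln y_i$, where every point of $P$ is strictly positive.

In case (Q), we make a real affine change of coordinates and drop a constant, so that $g(y)=-\frac12\|y\|^2$. Standard size estimates [18] give a computable $M\ge100$, with $\ln M\le\operatorname{poly}(L)$, that has two properties:

1. We have $p,N\le M$. On $P$, each of $\|y\|$, $|g(y)|$ and $\|\nabla g(y)\|$ is at most $M$, and $-\nabla^2g(y)\succeq I/M$.
2. Distinct points of $V$ are at least $1/M$ apart, and so are distinct values of $g$ on $V$.

For $w\in\mathbb R^p$, a *call* returns a point $v(w)\in V$ with

$$h(w):=\langle w,v(w)\rangle\le\min_{y\in P}\langle w,y\rangle+1. \tag{1}$$

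To make a call, we express the objective in the original coordinates, round it by a fixed rule, and minimize it lexicographically. When $\|w\|\le M^{15}$, this takes at most $p+1$ rational linear programs of size $\operatorname{poly}(L)$.

Besides calls, we count *real operations* at unit cost. These are arithmetic, comparisons, the rounding just mentioned, evaluation of square roots, $\exp$, $\ln$ and $\Gamma$, and the drawing of uniform, normal, gamma and beta variates.

**THEOREM 3.1.** *Let $g$ be of type (Q) or (M), and let $0<\delta<1$. There is a randomized procedure that, without knowing $N$, returns the set of all minimizers of $g$ over $P$ with probability at least $1-\delta$. Its expected number of calls is*

$$O\big(N\,p^4(\ln M)^5\ln(M/\delta)\big),$$

*and it uses $\operatorname{poly}(L)$ real operations per call.*

The procedure grows a random tree of linear objectives. Its size is controlled by the fact that a maximum of $N$ probability densities has integral at most $N$.

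Several ingredients are borrowed. Such maxima of densities appear in universal coding [19], and the branching resembles the method of Aldous and Vazirani [1]. The Gaussian process below is that of stochastic localization [9]. Minimizing a product by searching over weighted sums is classical [13]. Bhattacharyya, Kannan and Kumar [3] use random objectives to approximate a polytope with few extreme points, with an exponent that depends on the accuracy. Prabhu and Woodruff [17] study the related problem of recovering points on a sphere from nearest neighbor queries.

For $a>0$ and $x\in P$, define a probability density $\pi_{a,x}$ as follows. In case (Q), it is normal with mean $-ax$ and covariance $aI$. In case (M), its coordinates are independent gamma variables with shape $a$ and rates $x_i$. In both cases,

$$\pi_{a,x}(w)=\mu_a(w)\exp\big(ag(x)-\langle w,x\rangle\big), \tag{2}$$

where $\mu_a$ does not depend on $x$. Let $X(a)$ be the process that starts at $0$ and has independent increments, with density $\pi_{\tau,x}$ over an interval of length $\tau$. We call $x$ its *center*.

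Set

$$\varepsilon=\frac1{12p},\qquad a_0=0,\qquad a_1=M^{-8},\qquad a_{t+1}=(1+\varepsilon)a_t\quad(t\ge1).$$

Let $R$ be the first index with $a_R\ge M^9$. Then $R=O(p\ln M)$ and $10\le R\le M^3$. Put $\tau_t=a_{t+1}-a_t$ and $B=400R^2$.

We next define the densities $q_t(w,w')$ from which new objectives $w'$ are drawn. Let $q_0(0,\cdot)=\pi_{a_1,v^0}$ for a fixed $v^0\in V$. For $t\ge1$, let $q_t(w,\cdot)$ be the density of

$$w'=(1+\varepsilon)w+\sqrt{(1+\varepsilon)\tau_t}\;\xi\quad\text{in case (Q)},$$

$$w'=(w_1/\beta_1,\dots,w_p/\beta_p)\quad\text{in case (M)}.$$

Here $\xi$ is standard normal, and the $\beta_i$ are independent $\operatorname{Beta}(a_t,\tau_t)$ variables.

**LEMMA 3.1.** *Let $t\ge1$ and $u\in P$, and put $\rho_u(w,w')=\pi_{\tau_t,u}(w'-w)/q_t(w,w')$. For every center and every $w'$,*

$$\mathbb E\Big[\rho_u\big(X(a_t),w'\big)^{1/2}\ \Big|\ X(a_{t+1})=w'\Big]\le e.$$

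*Proof.* Write $a=a_t$, $a'=a_{t+1}$, $\tau=\varepsilon a$ and $w=X(a)$.

*Case (Q).* Given $w'$, the vector $w$ is normal with mean $w'/(1+\varepsilon)$ and covariance $\tau I/(1+\varepsilon)$, whatever the center. This conditional density equals $(1+\varepsilon)^pq_t(w,w')$. By Bayes' rule,

$$\rho_u=(1+\varepsilon)^p\,\frac{\pi_{a',u}(w')}{\pi_{a,u}(w)}=(1+\varepsilon)^{p/2}\exp\tfrac12\big(\|\zeta\|^2-\|\zeta'\|^2\big),$$

where $\zeta=(w+au)/\sqrt a$ and $\zeta'=(w'+a'u)/\sqrt{a'}$.

Conditionally, $\zeta=\sqrt{1-\kappa}\,\zeta'+\sqrt\kappa\,\xi$, where $\kappa=\varepsilon/(1+\varepsilon)$. Hence

$$\mathbb E\,e^{\|\zeta\|^2/4}=(1-\kappa/2)^{-p/2}\exp\frac{(1-\kappa)\|\zeta'\|^2}{4(1-\kappa/2)}\le(1+\varepsilon)^{p/2}e^{\|\zeta'\|^2/4}.$$

The required expectation is therefore at most $(1+\varepsilon)^{3p/4}\le e$.

*Case (M).* Given $w'$, the numbers $s_i=1-w_i/w_i'$ are independent $\operatorname{Beta}(\tau,a)$ variables, whatever the center. In one coordinate, the density $q_t$ is

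$$\frac{\Gamma(a')}{\Gamma(a)\Gamma(\tau)}\,w^a(w'-w)^{\tau-1}(w')^{-a'}.$$

With $r=u_iw_i'$, that coordinate contributes to $\rho_u$ the factor $\Gamma(a)\Gamma(a')^{-1}r^\tau(1-s)^{-a}e^{-rs}$. The expected square root of this factor is

$$J=\Big(\frac{\Gamma(a')}{\Gamma(a)}\Big)^{1/2}\frac{r^{\tau/2}}{\Gamma(\tau)}\int_0^1s^{\tau-1}(1-s)^{a/2-1}e^{-rs/2}\,ds.$$

It suffices to show that $J\le e^{12\varepsilon}$. We use the inequality $\psi(t)<\ln t$, where $\psi=\Gamma'/\Gamma$.

Suppose first that $a\ge4$. Bounding $\ln(1-s)$ by its tangent at $s=\tau/a'$ gives

$$(1-s)^{a/2-1}\le(a/a')^{a/2-1}e^{\tau/2-\varepsilon}e^{-\lambda s},\qquad 2\lambda=a'(1-2/a).$$

Extend the integral to $[0,\infty)$, and use $\lambda+r/2\ge\sqrt{2\lambda r}$ and $(1+\varepsilon)e^{-\varepsilon}\le1$. This yields

$$J^2\le\frac{\Gamma(a')e^{a'}(a')^{-a'}}{\Gamma(a)e^aa^{-a}}\,(1-2/a)^{-\tau}.$$

The function $\Gamma(t)e^tt^{-t}$ is decreasing, and $-\ln(1-2/a)\le4/a$. Thus $J^2\le e^{4\varepsilon}$.

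Now suppose that $a<4$, so that $\tau<4\varepsilon\le1/3$. Write $(1-s)^{a/2-1}\le1+\phi(s)$, where $\phi$ is the positive part of $(1-s)^{a/2-1}-1$. The integral formula for $\psi$ gives

$$\int_0^1\frac{\phi(s)}s\,ds=\max\{0,\ \psi(1)-\psi(a/2)\}\le\frac2a.$$

Also, $r^{\tau/2}s^\tau e^{-rs/2}\le(rs)^{\tau/2}e^{-rs/2}\le1$. Since $\Gamma(\tau)\le1/\tau$,

$$\int_0^1s^{\tau-1}e^{-rs/2}\,ds\le\frac1\tau\min\{1,(2/r)^\tau\}\le\frac1\tau(2/r)^{\tau/2}.$$

Consequently,

$$J\le\Big(\frac{\Gamma(a')}{\Gamma(a)}\Big)^{1/2}\frac{2^{\tau/2}+2\varepsilon}{\Gamma(1+\tau)}.$$

Finally, $\Gamma(a')/\Gamma(a)\le(a')^\tau\le e^{2\tau}$ and $\Gamma(1+\tau)\ge e^{-\tau}$. Hence $J\le e^{5\tau/2+2\varepsilon}\le e^{12\varepsilon}$. □

For a trial value $\gamma\in[-M,M]$, define

$$\omega_t(w,w')=\frac{\mu_{\tau_t}(w'-w)\exp\big(\tau_t\gamma-h(w')+h(w)\big)}{q_t(w,w')}. \tag{3}$$

**Procedure SEARCH($\gamma$)**

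**Step 1.** Create one node at level $0$, with label $w=0$.

**Step 2.** For $t=0,\dots,R-1$ and each node at level $t$, with label $w$, draw $B$ independent vectors $w'$ from $q_t(w,\cdot)$. Apply Step 3 to each.

**Step 3.** If $\|w'\|>M^{15}$, discard $w'$. Otherwise compute and record $v(w')$. If $g(v(w'))<\gamma$, discard $w'$. Otherwise, with probability $\min\{1,\omega_t(w,w')/B\}$, create a child with label $w'$.

**LEMMA 3.2.** *(a) The expected number of calls made by SEARCH($\gamma$) is at most $RBN$.*

*(b) Suppose that $x\in P$ and $g(x)=\gamma$. With probability at least $1/(6R)$, SEARCH($\gamma$) records a point $v$ such that $g(v)<\gamma$ or $\|v-x\|\le M^{-3}$.*

*Proof.* For a path of labels $w^0=0,w^1,\dots,w^t$, formula (3) telescopes to

$$\prod_{i<t}q_i\omega_i=\exp\big(a_t\gamma-h(w^t)\big)\prod_{i<t}\mu_{\tau_i}(w^{i+1}-w^i). \tag{4}$$

(a) Each of $B$ draws is kept with probability at most $\omega_i/B$. The expected number of nodes at level $t\ge1$ is therefore at most the integral of (4) over the paths with $g(v(w^t))\ge\gamma$. On these paths, (2) bounds (4) by

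$$\sum_{v\in V}\ \prod_{i<t}\pi_{\tau_i,v}(w^{i+1}-w^i).$$

This sum has integral $N$. There are $R$ levels that make calls, with at most $B$ calls per node.

(b) Let $V'=\{x\}\cup\{v\in V\mid g(v)\ge\gamma\}$. Define $u(w)=v(w)$ if $g(v(w))\ge\gamma$. Otherwise let $u(w)$ be the first minimizer of $\langle w,\cdot\rangle$ in a fixed ordering of $V'$.

Consider the modified procedure that uses $u(w)$ in place of $v(w)$, and $h(w)=\langle w,u(w)\rangle$. With the same random draws, it agrees with SEARCH($\gamma$) unless SEARCH($\gamma$) records a point with $g(v)<\gamma$. It is therefore enough to analyze the modified procedure. For it,

$$g(u(w))\ge\gamma,\qquad h(w)\le\langle w,v\rangle+1\quad\text{for all }v\in V'. \tag{5}$$

Call a path $w^0,\dots,w^R$ *good* if it satisfies three conditions:

- (i) $\|w^t\|\le M^{15}$ for all $t$;
- (ii) $\omega_t(w^t,w^{t+1})\le B$ for all $t$;
- (iii) $\langle w^R,v-x\rangle>1$ for all $v\in V'$ with $\|v-x\|>M^{-3}$.

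If the tree contains a good path, then (iii) and (5) give $\|u(w^R)-x\|\le M^{-3}$, as required.

We first show that the path $w^t=X(a_t)$ with center $x$ is good with probability at least $1/2$.

For (i), we have $\mathbb E\|X(a_t)\|\le3M^{11}$ and $R\le M^3$. By Markov's inequality, (i) fails with probability at most $3/M$.

For (ii) with $t=0$, we have $\omega_0\le\exp(2M^{-7}+2M\|w^1\|)$ and $\mathbb E\|w^1\|\le M^{-3}$. Thus $\omega_0\le e^3\le B$, except with probability $M^{-2}$. For $t\ge1$, put $u=u(w^{t+1})$. By (2), (3) and (5), $\omega_t\le e\,\rho_u(w^t,w^{t+1})$. Since $u$ is determined by $w^{t+1}$, Lemma 3.1 gives

$$\Pr(\omega_t>B)\le e^{3/2}/\sqrt B\le0.225/R.$$

For (iii), let $v\in V'$ and $\bar v=(x+v)/2$. Strong concavity and $g(v)\ge g(x)$ give $g(\bar v)\ge g(x)+\|v-x\|^2/(8M)$. By Markov's inequality and (2),

$$\Pr\big(\langle w^R,v-x\rangle\le1\big)\le e^{1/2}\,\mathbb E\,e^{-\langle w^R,\bar v-x\rangle}=e^{1/2}e^{a_R(g(x)-g(\bar v))}.$$

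When $\|v-x\|>M^{-3}$, this is at most $e^{1/2-M^2/8}$, and there are at most $M$ such $v$. The failure probabilities for (i)–(iii) thus sum to less than $1/2$.

We now apply a second moment argument. Put $\theta(w)=\exp(h(w)-\langle w,x\rangle)$, so that $\theta\le e$ by (5). Give each node at level $R$ the score $\theta(w^R)$ if its path is good, and zero otherwise. Let $S$ be the total score, and let $S_o$ be the score in the subtree of a node $o$.

Along good paths, each draw is kept with probability exactly $\omega_i/B$. Moreover, (2), (3) and $g(x)=\gamma$ give

$$\theta(w^R)\prod_{i=t}^{R-1}q_i\omega_i=\theta(w^t)\prod_{i=t}^{R-1}\pi_{\tau_i,x}(w^{i+1}-w^i). \tag{6}$$

Integrating (6) with $t=0$ shows that $\mathbb ES$ is the probability estimated above, so $\mathbb ES\ge1/2$. For general $t$, it shows that $\bar S_o\le e$, where $\bar S_o$ is the expectation of $S_o$ given the path to $o$.

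Expand $S^2$, and group the pairs of distinct leaves by their last common ancestor $o$. The subtrees generated by different draws at $o$ are conditionally independent, so these pairs contribute at most $\bar S_o^2\le e\bar S_o$ in conditional expectation. On each level, the sum of the $\bar S_o$ has expectation $\mathbb ES$. The diagonal terms contribute at most $e\,\mathbb ES$. Hence $\mathbb ES^2\le e(R+1)\mathbb ES$, and

$$\Pr(S>0)\ge\frac{(\mathbb ES)^2}{\mathbb ES^2}\ge\frac1{2e(R+1)}\ge\frac1{6R}.\qquad\square$$

*Proof of Theorem 3.1.* A *batch* consists of $\lceil6R\ln(2M/\delta)\rceil$ independent runs of SEARCH($\gamma$). For a given $x$, the event of Lemma 3.2(b) fails throughout a batch with probability at most $\delta/(2M)$.

Start with the incumbent $u=v^0$ and the lower bound $\alpha=-M$. While $g(u)-\alpha\ge1/M$, run a batch with $\gamma=(\alpha+g(u))/2$. If it records a point $v$ with $g(v)\le\gamma+M^{-2}$, set $u=v$. Otherwise set $\alpha=\gamma$. The gap is multiplied by at most $0.51$ each time, so there are $O(\ln M)$ batches, and fewer than $M$.

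If $\min_Pg\le\gamma$, then by continuity some $x\in P$ has $g(x)=\gamma$. A point as in Lemma 3.2(b) then satisfies $g(v)\le\gamma+M^{-2}$. Hence $\alpha$ remains a valid lower bound, except with total probability $\delta/2$. By property 2 of $M$, the final incumbent is then optimal.

Run one more batch with $\gamma=g(u)$, and return $u$ together with the recorded points of value $\gamma$. Every minimizer $x$ lies in $V$, since $g$ is strictly concave. When $\gamma$ is optimal, the only point of $V$ that satisfies the conclusion of Lemma 3.2(b) is $x$ itself. Thus all minimizers are recorded, except with probability $\delta/2$.

The bound on the calls follows from Lemma 3.2(a), which holds for every $\gamma$. If we count each draw in Step 2 as a call, the same bound holds, and each draw requires $\operatorname{poly}(L)$ real operations. □

**COROLLARY 3.1.** *Let $Y$ have $N$ extreme points. Let $\bar g$ be a concave quadratic function, or let $\bar g(y)=\prod_iy_i$ with $Y$ strictly positive. A global minimizer of $\bar g$ over $Y$ can be found with probability at least $1-\delta$, using an expected $N\operatorname{poly}(L)\ln(2/\delta)$ linear programs and real operations.*

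*Proof.* For a product, take logarithms. For a quadratic function, subtract $\eta\|y\|^2$ to make it strictly concave. For a suitable $\eta=2^{-\operatorname{poly}(L)}$, this preserves every strict inequality between its values at extreme points. Now apply Theorem 3.1 with $P=Y$. □

**REMARK 3.1.** Linear dependence on $N$ is necessary for procedures that see $P$ only through calls. Let $P_0=\operatorname{conv}\{(i,i^2)\mid i=0,\dots,N\}$ and $\bar g(y)=y_2-y_1^2$. Adjoin to $P_0$ the point $(j+\frac12,(j+\frac12)^2-\frac18)$ for an unknown $j\in\{0,\dots,N-1\}$. This point is the unique minimizer of $\bar g$. It minimizes a nonzero objective $w$ only if $w$ is a positive multiple of $(-2t,1)$ with $|t-j-\frac12|\le\frac38$. Each exactly answered call therefore tests at most one $j$, and $\Omega(N)$ calls are needed. Here $\ln M=O(\ln N)$, so Theorem 3.1 is optimal up to a power of $\ln N$.

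## 4. Finding and selecting the edges at an extreme point

We now turn to hypotheses on the polyhedra. A face $H$ *covers* a face $G$ if $G\subset H$ and $\dim H=\dim G+1$. The *degeneracy* of any point $z\in Z$ is

$$\sigma(z)=m-\operatorname{rank}\{A_j\mid z_j>0\},$$

where $A_j$ is column $j$ of $A$. At an extreme point, this is the number of basic variables equal to zero.

For a nonempty face $G$ of $Y$, let $\Pi$ be a linear map whose kernel is the direction space of $G$. For $y'\in G$, let $K(G)$ be the cone generated by $\Pi[Y-y']$. This cone is pointed and does not depend on $y'$. Its faces correspond to the faces of $Y$ that contain $G$, and its extreme rays correspond to the covers of $G$ [21].

**THEOREM 4.1.** *Let $G$ be a face of $Y$, let $z$ be any point of $Z$ with $Dz\in G$, and let $F$ be the smallest face of $Z$ containing $z$. For every cover $H$ of $G$, there is a cover $F'$ of $F$ such that $D[F']\subseteq H$ and $D[F']\not\subseteq G$. Moreover, $F$ has at most $n^{\sigma(z)+1}$ covers.*

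*Proof.* Let $\Lambda$ be the direction space of $F$, which is the lineality space of $T(z)$. Let $r^1,\dots,r^t$ represent the extreme rays of $T(z)/\Lambda$. The covers of $F$ are the sets

$$F_i=Z\cap(z+\Lambda+\mathbb R_+r^i).$$

We have $K(G)=\Pi D[T(z)]$. Since $K(G)$ is pointed, $\Pi D$ vanishes on $\Lambda$. Hence the vectors $\Pi Dr^i$ generate $K(G)$, and the extreme ray corresponding to $H$ contains a nonzero $\Pi Dr^i$. Take $F'=F_i$.

Eliminating the variables with $z_j>0$ identifies $T(z)/\Lambda$ with a cone $\{r\ge0\mid A'r=0\}$, where $A'$ has $\sigma(z)$ rows. Each extreme ray of this cone is determined by its support, which has at most $\sigma(z)+1$ elements. □

Theorem 4.2 of [2] is the case in which $G$ and $F$ are extreme points. The extension is useful because degeneracy can only decrease as one passes to larger faces.

Call a face $G$ of $Y$ *$s$-tame* if at least one of the following holds:

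- (a) some $z\in Z$ with $Dz\in G$ has $\sigma(z)\le s$;
- (b) $G$ has at most $d-\dim G+s$ covers.

Condition (a) bounds the degeneracy in $Z$. Condition (b) bounds it in $Y$, since $d-\dim G$ is the least possible number of covers.

Let $P(G)$ be a bounded cross-section of $K(G)$, constructed as in Section 2. Its extreme points correspond to the covers of $G$. The edges of $P(G)$ at the extreme point corresponding to $H$ correspond to the covers of $H$.

We store a face of $Y$ as the set of variables that vanish on its preimage in $Z$. This representation is unique and has at most $n$ bits. From it, linear programming yields a description of $P(G)$ and carries out the correspondences above in polynomial time.

The next procedure depends on integers $k,s\ge0$. Its recursion follows the adjacency decomposition method for polyhedra given by inequalities or generators [6]. Step 3 is ordinary inner approximation [7, 11].

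**Procedure COVERS($G$)**

**Step 1.** If $G=Y$, return the empty set. If $\dim G=d-1$, return $\{Y\}$. If $\dim G<k$, go to Step 4.

**Step 2.** Find a relative interior point $z$ of the preimage of $G$. If $\sigma(z)>s$, go to Step 3. Otherwise find the vectors $r^i$ of Theorem 4.1 by trying all supports of size at most $s+1$. Remove redundant vectors from $\{\Pi Dr^i\}$ by linear programming, and return the corresponding covers.

**Step 3.** Build a set $W$ of extreme points of $P(G)$, starting with any one. While $W$ does not affinely span $P(G)$, enlarge it by minimizing and maximizing a linear function that is constant on $W$ but not on $P(G)$. Thereafter, try all subsets of $W$ of size $\dim P(G)$ to find the facet inequalities of $\operatorname{conv}W$. If one of them is violated on $P(G)$, add an extreme point of greatest violation and repeat. If none is, return the covers corresponding to $W$.

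**Step 4.** Find one extreme point of $P(G)$, and search the graph of $P(G)$ from it. At the extreme point corresponding to $H$, obtain the incident edges from COVERS($H$), and compute their other endpoints. Return the covers of $G$ reached in this search.

**THEOREM 4.2.** *Fix $k,s\ge0$. Let $y$ be an extreme point of $Y$ with $\Delta\ge1$ neighbors. Suppose that every $k$-dimensional face of $Y$ containing $y$ is $s$-tame. Then the neighborhood problem at $y$ can be solved deterministically in time $\Delta^k\operatorname{poly}(L)$, where the degree of the polynomial depends only on $s$. If $k\le1$, the neighbors can be listed with polynomial delay.*

*Proof.* Run COVERS($\{y\}$). Step 2 is correct by Theorem 4.1. Step 3 stops only when $\operatorname{conv}W=P(G)$. Step 4 is correct by induction, because the graph of a polytope is connected. Each edge found gives its neighbor through one more linear program.

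Consider a call with $\dim G=k$. A relative interior point of the preimage of $G$ has the largest support, and hence the least degeneracy, in that preimage. If (a) holds, Step 2 therefore applies and takes polynomial time. Otherwise (b) holds, and $|W|\le\dim P(G)+1+s$ throughout Step 3. Each round then examines at most $(p+s)^{s+1}$ subsets, and there are at most $p+s$ rounds. Thus the call takes polynomial time and returns polynomially many covers.

Every cover of a face $G\ni y$ contains an edge at $y$ that is not in $G$, and is determined by that edge and $G$. Hence $G$ has at most $\Delta$ covers, and there are at most $\Delta^j$ calls at depth $j$. The work in Step 4 is polynomial per recursive call and per cover returned by such a call. The total is $\Delta^k\operatorname{poly}(L)$.

For $k=0$, the whole computation takes polynomial time. For $k=1$, report each neighbor when its edge is taken from the search queue. Only one recursive call and polynomially many dictionary operations separate consecutive reports. □

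The case $k=s=0$ includes the nondegenerate case of [2, 8]. It also includes every extreme point with exactly $d$ neighbors, however degenerate $Z$ may be. For larger $k$, there is a sufficient condition that involves $A$ alone.

**COROLLARY 4.1.** *Fix $k\ge1$, and suppose that every $m+k-1$ columns of $A$ have rank $m$. For all $b$, $D$ and $y$, the neighborhood problem can be solved in time $\max\{1,\Delta\}^k\operatorname{poly}(L)$. In particular, if every $m$ columns of $A$ are independent, the neighbors can be listed with polynomial delay.*

*Proof.* Let $z$ be a relative interior point of the preimage of a $k$-dimensional face of $Y$. This preimage has dimension at least $k$. Thus the number of columns in the support of $z$ exceeds their rank by at least $k$.

If their rank were less than $m$, we could add columns, each raising the rank by one, until the rank was $m-1$. This would give at least $m+k-1$ columns of rank $m-1$, a contradiction. Hence $\sigma(z)=0$, and Theorem 4.2 applies with $s=0$. □

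Finally, Section 3 gives a pivot that requires no assumption about degeneracy.

**THEOREM 4.3.** *Let $y$ be any extreme point of $Y$, with $\Delta\ge1$ neighbors, and let $P(y)$ be its figure for a given $\ell$. Let $\bar g$ be a strictly concave quadratic function, or let $\bar g(x)=\prod_ix_i$ with $P(y)$ strictly positive.*

*With probability at least $1-\delta$, one can find all edges $E$ at $y$ that minimize $\bar g(x(E))$, together with their other endpoints. The expected number of linear programs and real operations is*

$$\Delta\operatorname{poly}(L)\ln(2/\delta).$$

*In particular, the complete neighborhood problem is solved within this bound if all points $x(E)$ lie on the surface of a given rational ellipsoid.*

*Proof.* The figure $P(y)$ is a described polytope whose $\Delta$ extreme points are the $x(E)$. Apply Theorem 3.1 to it, and solve one linear program for each edge returned. An ellipsoid surface is a level set of a strictly concave quadratic function. If it contains every $x(E)$, then every edge is a minimizer. □

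**REMARK 4.2.** Every edge returned in Theorem 4.3 is a true edge of $Y$. Chance affects only the cost and the optimality and completeness of the list. The polynomial factors are large, and no claim of practical efficiency is made. We do not know whether the procedure can be derandomized, or whether the exponent $k$ in Theorem 4.2 is best possible.

## 5. Example

Let $r\ge2$ and $q\ge1$. Let $Z$ consist of the nonnegative vectors $(\lambda^+,\lambda^-,x,x',t,t')$ that satisfy

$$\sum_{i=1}^r(\lambda_i^++\lambda_i^-)=t,\qquad x_j+x_j'=t\quad(j=1,\dots,q),\qquad t+t'=1.$$

Let the outcome be $(\lambda^+-\lambda^-,\ \sum_jx_j,\ t)\in\mathbb R^{r+2}$, and take $y=0$ and $\ell=(0,\dots,0,1)$.

The only point of $Z$ mapped to $y$ is the point $z$ with $t=0$. It is the apex of a pyramid over the product of a simplex and a cube, and it has $2r\cdot2^q$ neighbors. The procedure of [2] lists all of them.

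The figure $P(y)$ is the product of an $r$-dimensional cross-polytope and a segment. It has $\Delta=4r$ extreme points and $2^r+2$ facets. A method that checks every facet therefore solves exponentially many linear programs as well.

Every point of $Z$ with $t>0$ has a positive coordinate among $\lambda^\pm$ and a positive coordinate in each pair $x_j,x_j'$. These columns and the column of $t$ have full rank $q+2$. Hence every edge of $Y$ at $y$ is $0$-tame. Theorem 4.2, with $k=1$ and $s=0$, lists the $4r$ neighbors in time polynomial in $r$ and $q$.

Now replace $Z$ by any other compact polyhedron that maps onto the same $Y$. The extreme points of $P(y)$ remain $(\pm e_i,0,1)$ and $(\pm e_i,q,1)$, and they lie on a sphere centered at $(0,q/2,1)$. Given this sphere, Theorem 4.3 finds all $4r$ neighbors with high probability and at polynomial expected cost, however degenerate the new decision set is.
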